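\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prb}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Sig}{\bm{\Sigma}_\rho}
\newcommand{\toD}{\stackrel{D}{\to}}
\newcommand{\toas}{\stackrel{a.s.}{\to}}

\title{The largest eigenvalue for an equi-correlated normal population:
consistency and fluctuation from two means of the matrix entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $T$ observations from an $N$-dimensional normal population in which any
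two variables have correlation $\rho$, and let $N$ and $T$ grow
proportionally. Akama (\emph{Int.\ J.\ Theor.\ Appl.\ Finance}, 2023) showed
that the largest eigenvalue of the sample correlation matrix, divided by $N$,
tends almost surely to $\rho$, and that the largest eigenvalue of the sample
covariance matrix is asymptotically normal when $\rho>0$. We prove both
assertions without random matrix theory. The largest eigenvalue of a symmetric
matrix, divided by the order, lies between the arithmetic mean and the
quadratic mean of the entries. After a shift of the diagonal, both means tend
to $\rho$. For the sample covariance matrix, their expectations differ by
$O(1/T)$, and the arithmetic mean is an affine function of a chi-square
variable. We also correct a factor of $2$ in the stated normalization. The
argument for asymptotic normality allows any relation between $N$ and $T$, and
extends to nonnormal populations.
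\end{abstract}

\section{Introduction}

A correlation matrix of stock returns usually has one eigenvalue far larger
than the others. It represents the common movement of the market, and hence
risk that diversification does not remove. \citet{Laloux} also used it to set
the scale of the Mar\v{c}enko--Pastur distribution which they fitted to the
remaining eigenvalues. \citet{Akama} justified this procedure for an
equi-correlated normal population by determining the asymptotic behavior of
the largest eigenvalue. Our purpose is to give a short, elementary proof of
his main theorem.

We begin with notation. Let $\bm{X}_t=[x_{1t},\ldots,x_{Nt}]^\top$
$(1\le t\le T)$ be i.i.d.\ random vectors, where $N,T\ge2$, and put
$\overline{x}_i=T^{-1}\sum_t x_{it}$. The \emph{sample covariance matrix}
$\bS$ and the \emph{sample correlation matrix} $\bC=[c_{ij}]$ are given by
\[
 \bS=\frac1T\sum_{t=1}^T\bm{X}_t\bm{X}_t^\top,\qquad
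 c_{ij}=\frac{\sum_t(x_{it}-\overline{x}_i)(x_{jt}-\overline{x}_j)}
 {\sqrt{\sum_t(x_{it}-\overline{x}_i)^2}\sqrt{\sum_t(x_{jt}-\overline{x}_j)^2}}.
\]
We write $\lambda_1(\bA)$ for the largest eigenvalue of a real symmetric
matrix $\bA$. For $0\le\rho<1$, the \emph{equi-correlation matrix}
$\Sig\in\mathbb{R}^{N\times N}$ has diagonal entries $1$ and off-diagonal
entries $\rho$. Its largest eigenvalue and a corresponding unit eigenvector
are
\[
 \ell=(N-1)\rho+1,\qquad \bm{u}=N^{-1/2}[1,\ldots,1]^\top .
\]

For a normal population with correlation matrix $\Sig$, \citet{AH} proved
that, as $N$ and $T$ grow proportionally, the eigenvalue distribution of $\bC$
tends to a Mar\v{c}enko--Pastur distribution with scale parameter $1-\rho$.
The scale chosen by \citet{Laloux} is $1-\lambda_1(\bC)/N$. The first
assertion below shows that the two scales agree in the limit.

\begin{theorem}[{\citealp[Theorem~1.1]{Akama}}, with the normalization corrected]
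\label{thm:main}
Let the population be normal with correlation matrix $\Sig$, where
$\rho\in[0,1)$ is fixed. Let $N,T\to\infty$ with $T/N\to Q\in(0,\infty)$.
\begin{enumerate}
\item[\rm(1)] We have $\lambda_1(\bC)/N\toas\rho$.
\item[\rm(2)] If the population is $\mathrm{N}_N(\bm{0},\Sig)$ with $\rho>0$,
then
\[
 \frac{\lambda_1(\bS)-\tau}{\varsigma_*}\toD\mathrm{N}(0,1),
\]
where
\[
 \tau=\ell\cdot\frac{(1+(T-1)N)\rho+N-1}{NT\rho},\qquad
 \varsigma_*=\ell\sqrt{\frac2T}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The arXiv version of \citet{Akama} states (2) with the denominator
$\varsigma=\ell/\sqrt{2T}=\varsigma_*/2$. In that form it is false: our proof
shows that $(\lambda_1(\bS)-\tau)/\varsigma\toD\mathrm{N}(0,4)$. This is only
an arithmetical slip. The result from which (2) is deduced there gives
$\sqrt{T}(\lambda_1(\bS)-\tau)/\ell\toD\mathrm{N}(0,2)$, which is the
assertion above.
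\end{remark}

Let us review the existing proofs. For (1), Akama first locates
$\lambda_1(\bS)$, by the extreme eigenvalue theorem of \citet{BY} when
$\rho=0$ and by a theorem of \citet{MNT} when $\rho>0$. He then passes from
$\bS$ to $\bC$ through spectral norm comparisons and a uniform strong law of
\citet{BY}. Later, \citet{AT} recovered (1) from a theorem on factor models,
again by comparing $\bC$ with $\bS$ and applying random matrix theory. Akama
obtains (2) as a special case of the central limit theorem of
\citet[Theorem~2.2]{MNT}. Related central limit theorems for divergent
eigenvalues are due to \citet{YA}, \citet{WF} and \citet{CHP}. \citet{JW}
approach such limit theorems through perturbation expansions.

The method closest to ours is that of \citet{FK}. For a Wigner matrix with
entries of positive mean, they approximated the largest eigenvalue by the
average row sum. \citet{CS} adapted this to noncentral sample covariance
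matrices. We use the same approximation. To justify it, those authors bound
the rest of the spectrum and then estimate the leading eigenvector. We need
neither step. The error of the approximation is nonnegative, so it suffices to
bound its expectation, and for this the variances of the individual entries
are enough. Apart from elementary inequalities, our proof of
Theorem~\ref{thm:main} relies only on the Borel--Cantelli lemma, the central
limit theorem for i.i.d.\ variables, and Slutsky's lemma.

Section~\ref{sec:means} presents the one matrix inequality that we use.
Section~\ref{sec:ext} states what the argument gives beyond
Theorem~\ref{thm:main}. The proofs of Theorems~\ref{thm:main}
and~\ref{thm:ext} follow in Sections~\ref{sec:proof} and~\ref{sec:proofext}.

\section{From the entries of a matrix to its largest eigenvalue}
\label{sec:means}

For a real $N\times N$ matrix $\bA=[a_{ij}]$, denote the arithmetic mean and
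the quadratic mean of its entries by
\[
 m(\bA)=\frac1{N^2}\sum_{i,j}a_{ij},\qquad
 q(\bA)=\Bigl(\frac1{N^2}\sum_{i,j}a_{ij}^2\Bigr)^{1/2}.
\]

\begin{lemma}\label{lem:means}
If $\bA$ is symmetric, then $m(\bA)\le\lambda_1(\bA)/N\le q(\bA)$.
\end{lemma}

\begin{proof}
We have $Nm(\bA)=\bm{u}^\top\bA\bm{u}\le\lambda_1(\bA)$ and
$\lambda_1(\bA)^2\le\Tr(\bA^2)=N^2q(\bA)^2$.
\end{proof}

These are the classical bounds by a Rayleigh quotient and by the Frobenius
norm. For correlation matrices, the link between $\lambda_1$ and the average
entry was discussed by \citet{FW}. \citet{SHG} estimate $\lambda_1$ from the
mean and the standard deviation of the correlations.

Both bounds are equalities when all entries equal the same nonnegative number.
Every entry of $\Sig-(1-\rho)\bI$ is $\rho$, so we shall apply the lemma to
$\bC-(1-\rho)\bI$ and to $\bS-(1-\rho)\bI$. For the fluctuation, it matters
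that $q$ is taken of this whole matrix and not of the noise $\bS-\Sig$. The
noise has entries of order $T^{-1/2}$, which is the order of the fluctuation
of $\lambda_1(\bS)/N$ itself. Adding centered noise of this size to the
constant $\rho>0$, however, raises the expected quadratic mean by only
$O(1/T)$.

\section{Decaying equi-correlation coefficient and nonnormal population}
\label{sec:ext}

\citet[Section~4]{Akama} also considers a coefficient $\rho$ that tends to $0$
and a population that is not normal, relying on \citet{YA}. Our argument gives
the following in these two directions. Put
\begin{equation}\label{eq:z}
 z_t=\bm{u}^\top\bm{X}_t/\sqrt{\ell}\qquad(1\le t\le T).
\end{equation}
For a centered population with covariance matrix $\Sig$, the $z_t$ are i.i.d.\
with mean $0$ and variance $1$.

\begin{theorem}\label{thm:ext}
Let $T\to\infty$, and let $N\ge2$ depend on $T$ in any way.
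\begin{enumerate}
\item[\rm(1)] If the population is $\mathrm{N}_N(\bm{0},\Sig)$, where
$\rho=\rho_T\in(0,1)$ and $T\rho^4\to\infty$, then
$(\lambda_1(\bS)-\tau)/\varsigma_*\toD\mathrm{N}(0,1)$.
\item[\rm(2)] Fix $\rho\in(0,1)$, $p>4$ and $M<\infty$. Suppose that the
population is centered with covariance matrix $\Sig$, that
$\E|x_{i1}|^p\le M$ for all $i$, and that $v=\Var(z_1^2)$ is bounded away from
$0$. Then
\[
 \sqrt{T/v}\,\bigl(\lambda_1(\bS)/\ell-1\bigr)\toD\mathrm{N}(0,1).
\]
\end{enumerate}
\end{theorem}

Assertion (2) requires no independence among the coordinates or among the
principal components. On the other hand, our method does not reach the weakest
correlations. When $T/N\to Q$, assertion (1) needs $N^{1/4}\rho\to\infty$,
whereas the theorem of \citet{MNT} applies as soon as $N\rho\to\infty$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Consistency of $\lambda_1(\bC)/N$}

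Standardizing the variables does not change $\bC$, so we may take the
population to be $\mathrm{N}_N(\bm{0},\Sig)$. We control the entries of $\bC$
by Chernoff's bound and a union bound, as is usual in covariance estimation
\citep[see, e.g.,][]{BL}.

Fix $\varepsilon>0$ and $i\ne j$. The vectors
\[
 \bm{W}_t=(x_{it},\ x_{jt},\ x_{it}^2,\ x_{jt}^2,\ x_{it}x_{jt})
\]
are i.i.d.\ with mean $\bm{w}=(0,0,1,1,\rho)$, and their distribution depends
only on $\rho$. We have
\[
 c_{ij}=g\Bigl(\frac1T\sum_{t=1}^T\bm{W}_t\Bigr),\qquad
 g(y_1,\ldots,y_5)=\frac{y_5-y_1y_2}{\sqrt{(y_3-y_1^2)(y_4-y_2^2)}}.
\]
The function $g$ is continuous at $\bm{w}$, and $g(\bm{w})=\rho$. Hence there
is $\delta=\delta(\rho,\varepsilon)>0$ such that $|c_{ij}-\rho|>\varepsilon$
implies $\sum_tZ_t>0$ for one of the ten i.i.d.\ sequences
$Z_t=\pm(\bm{W}_t-\bm{w})_k-\delta$ $(1\le k\le5)$.

For each of these sequences, $\varphi(s)=\E e^{sZ_1}$ is finite near $s=0$,
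because the coordinates of $\bm{W}_1$ are bounded in absolute value by
$1+x_{i1}^2+x_{j1}^2$. Since $\varphi(0)=1$ and $\varphi'(0)=-\delta$, we can
choose $s>0$ with $\varphi(s)<1$. Markov's inequality gives
$\Prb(\sum_tZ_t>0)\le\varphi(s)^T$. Let $\theta=\theta(\rho,\varepsilon)<1$ be
the largest of the ten values $\varphi(s)$ so chosen. Then
\begin{equation}\label{eq:union}
 \Prb\Bigl(\max_{i\ne j}|c_{ij}-\rho|>\varepsilon\Bigr)\le10N^2\theta^T .
\end{equation}

Since $T/N\to Q>0$, we eventually have $N\le T^2$. The sum of the right side
of \eqref{eq:union} over all pairs $(N,T)$ with $N\le T^2$ is at most
$10\sum_TT^6\theta^T<\infty$. By the Borel--Cantelli lemma with
$\varepsilon=1,\frac12,\frac13,\ldots$, we get
$\max_{i\ne j}|c_{ij}-\rho|\toas0$, however the samples for different $(N,T)$
are coupled.

Put $\bA=\bC-(1-\rho)\bI$. Its diagonal entries equal $\rho$, and almost
surely its other entries tend to $\rho$ uniformly. As $\rho\ge0$, both
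$m(\bA)$ and $q(\bA)$ tend to $\rho$ almost surely. By Lemma~\ref{lem:means},
\[
 \frac{\lambda_1(\bC)}N=\frac{\lambda_1(\bA)}N+\frac{1-\rho}N\toas\rho .
\]
This proves (1).\qed

\subsection{Fluctuation of $\lambda_1(\bS)$}

Now put $\bA=\bS-(1-\rho)\bI$. For all $i,j$, including $i=j$, we have
$\E a_{ij}=\rho$. By independence in $t$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:var}
 \Var a_{ij}=\frac{\Var(x_{i1}x_{j1})}T
 \le\frac{\sqrt{\E x_{i1}^4\,\E x_{j1}^4}}T=\frac3T .
\end{equation}
Thus $\E m(\bA)=\rho$ and $\E[q(\bA)^2]\le\rho^2+3/T$. By
Lemma~\ref{lem:means} and Jensen's inequality,
\begin{equation}\label{eq:gap}
 \E\Bigl|\frac{\lambda_1(\bA)}N-m(\bA)\Bigr|
 \le\E q(\bA)-\E m(\bA)
 \le\sqrt{\rho^2+\frac3T}-\rho\le\frac3{2\rho T}.
\end{equation}
The shift cancels in this difference:
$\lambda_1(\bA)-Nm(\bA)=\lambda_1(\bS)-\bm{u}^\top\bS\bm{u}$. Moreover,
$\bm{u}^\top\bS\bm{u}=\ell\,T^{-1}\sum_tz_t^2$, where the variables
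$z_t=\bm{u}^\top\bm{X}_t/\sqrt\ell$ are independent and standard normal.
Multiplying \eqref{eq:gap} by $N/\ell\le1/\rho$, we obtain
\begin{equation}\label{eq:key}
 \E\Bigl|\frac{\lambda_1(\bS)}\ell-\frac1T\sum_{t=1}^Tz_t^2\Bigr|
 \le\frac3{2\rho^2T}.
\end{equation}
The centering satisfies
\[
 0\le\frac\tau\ell-1=\frac{(N-1)(1-\rho)}{NT\rho}\le\frac1{\rho^2T}.
\]
Combining this with \eqref{eq:key} and multiplying by
$\ell/\varsigma_*=\sqrt{T/2}$ gives
\begin{equation}\label{eq:final}
 \E\Bigl|\frac{\lambda_1(\bS)-\tau}{\varsigma_*}
 -\frac1{\sqrt{2T}}\sum_{t=1}^T(z_t^2-1)\Bigr|\le\frac2{\rho^2\sqrt T}\to0 .
\end{equation}
Since $\Var(z_1^2)=2$, the central limit theorem gives
$(2T)^{-1/2}\sum_t(z_t^2-1)\toD\mathrm{N}(0,1)$. Assertion (2) follows by
Slutsky's lemma.\qed

\begin{remark}
Theorem~5.1 of \citet{Akama} also gives the limit in (1) for $\bS$, for the
centered sample covariance matrix, and for the noncentered sample correlation
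matrix. In each case its hypotheses allow a reduction to the population
$\mathrm{N}_N(\bm{0},\Sig)$. Our proof of (1) covers these three matrices,
with $g$ replaced by $y_5$, by $y_5-y_1y_2$, and by $y_5/\sqrt{y_3y_4}$,
respectively. Their diagonal entries tend to $1$ uniformly by the same
argument with $i=j$ and $\bm{w}=(0,0,1,1,1)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:ext}}\label{sec:proofext}

The inequality in \eqref{eq:final} holds for all $N,T\ge2$ and all
$\rho\in(0,1)$. Its right side tends to $0$ when $T\rho^4\to\infty$. This
proves (1).

In deriving \eqref{eq:key}, we needed normality only for the value $3$ of the
fourth moments in \eqref{eq:var}. Under the assumptions of (2), these moments
are at most $M^{4/p}$, so \eqref{eq:key} holds with $M^{4/p}$ in place of $3$.
Consequently,
\[
 \sqrt{\frac Tv}\Bigl(\frac{\lambda_1(\bS)}\ell-1\Bigr)
 -\frac1{\sqrt{vT}}\sum_{t=1}^T(z_t^2-1)\to0\quad\text{in }L^1 .
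\]
By \eqref{eq:z} and Minkowski's inequality,
$(\E|z_1|^p)^{1/p}\le M^{1/p}\sqrt{N/\ell}\le M^{1/p}/\sqrt\rho$. The centered
variables $z_t^2-1$ therefore have uniformly bounded absolute moments of order
$p/2>2$, and their variance $v$ is bounded away from $0$. Lyapunov's central
limit theorem gives $(vT)^{-1/2}\sum_t(z_t^2-1)\toD\mathrm{N}(0,1)$, and (2)
follows by Slutsky's lemma.\qed

\end{document}
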